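# Sharp consistency thresholds for multilabel random forests in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multilabel classification, the number of labels $p$ and the number of features $q$ may both grow with the sample size $n$. For a loss that gives partial credit to similar labels, Zhu, Shen, Jiang and Wong gave sufficient conditions for a voting forest of midpoint-split trees to recover the Bayes performance. This article obtains conditions that are both necessary and sufficient. For complete trees, we determine the worst-case excess risk over Lipschitz decision functions, up to constants that depend only on the Lipschitz constant and the number of trees. For trees with $S$ splits, the requirement $p^3S/n\to0$ becomes $p^2S/n\to0$, which cannot be relaxed. For any number of trees, the depth needed for consistency of each label has a sharp threshold. It is $\frac43q\log q$ for arbitrary features and $\frac{16}{15}q\log q$ for independent features, whereas any depth of larger order than $q$ suffices under a bounded density. Consequently, the largest dimension that the forest can handle is asymptotic to $\frac{3}{4\log2}\log n/\log\log n$, which corrects the previously stated range $q=o(\log n)$. The lower bounds place error-correcting codes in the binary digits of the features.

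**Keywords:** Centered forests, error-correcting codes, excess risk, high dimension, majority vote, weighted loss.

## 1 Introduction

In multilabel classification, a learner predicts many labels from many features. For example, an image may be represented by thousands of dependent features and annotated with words from a large vocabulary. A guarantee for such a problem is informative only if its dependence on both dimensions is explicit. A basic question is how fast these dimensions can grow before a classifier ceases to be consistent. A second question is whether dependence among the features changes the answer. We answer both for the voting forest analyzed by Zhu, Shen, Jiang and Wong [16].

We review only the work closest to ours. Let each tree have $S$ splits, and let feature $j$ be selected for a split with probability $p_{nj}$. Theorem 2 of [16] states that, for Lipschitz decision functions, the forest is consistent if
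$$
S\to\infty,\qquad \frac{p^3S}{n}\to0,\qquad \min_{1\le j\le q}p_{nj}\log S-2\log p\to\infty . \tag{1}
$$
That result extends [3, 2]. For regression with uniform features, Klusowski [10] sharpened the rate of [2], with constants exponential in the number of features used. For binary classification, Gao and Zhou [9] obtained the rate $n^{-1/(3.87q+2)}$ with midpoint splits. More recently, [4] proved strong consistency of centered trees and [1] proved nearly minimax pointwise bounds, both in fixed dimension and under density assumptions. Results in much higher dimension, such as [6, 11], concern adaptive trees and structured models. For general partitions, the classical sufficient condition is that the cells have small diameters and contain many observations [7, Theorem 6.1]. To our knowledge, neither matching risk bounds that are uniform in the dimension nor the critical dimension has been obtained for these forests.

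We make four contributions. First, we bound the worst-case excess risk from both sides, with constants free of $n,p,q,S$ and the $p_{nj}$. For bounded $q$, the result strictly weakens (1). Second, we characterize consistency of each label for arbitrary selection probabilities and an arbitrary number of trees. The criterion involves the $\ell_2$ norm of the side lengths of a leaf for general features, and their $\ell_4$ norm for independent features. Third, we identify the critical dimension, and show that (1) is not sufficient when $q$ grows. Fourth, we find the critical depth when $p$ and $q$ grow together.

The main difficulty lies in the lower bounds. A leaf can have a large diameter although each of its sides is short, and its longer sides point in random directions that are unknown when the distribution is chosen. Parity functions are familiar hard examples for trees, see for instance [15], but a single parity detects only the longest side. We combine many parities at many scales. For general features we use coset coding, an idea from the wiretap channel of Ozarow and Wyner [14]. For independent features we adapt the classical example of a nonconvex Lipschitz function on the discrete cube with fourth-root fluctuations [12].

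Section 2 recalls the loss, and Section 3 describes the forests. Section 4 states the results, and Section 5 illustrates them. All proofs are in the appendix.

## 2 Classification under a weighted loss

Let $(\boldsymbol X^i,\boldsymbol Y^i)_{i=1}^n$ be independent copies of $(\boldsymbol X,\boldsymbol Y)\in[0,1]^q\times\{-1,1\}^p$. The loss of [16] is built from false positive and false negative penalties $w_{+lk},w_{-lk}\ge0$. We adopt the column normalization suggested there, $\sum_lw_{+lk}=\sum_lw_{-lk}=1$; the weights are otherwise arbitrary. Put
$$
\delta_k(\boldsymbol y)=\sum_{l:y_l=1}w_{-lk}-\sum_{l:y_l=-1}w_{+lk}\in[-1,1].
$$
Our upper bounds use only $|\delta_k|\le1$. With $\operatorname{Sign}(0)=1$, the generalization error of $\boldsymbol f=(f_1,\dots,f_p)$ is
$$
\operatorname{Err}(\boldsymbol f)=\sum_{k=1}^p\mathbb E\,|\delta_k(\boldsymbol Y)|\,\mathbb I\{\operatorname{Sign}f_k(\boldsymbol X)\ne\operatorname{Sign}\delta_k(\boldsymbol Y)\}.
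$$
It is minimized by $f_k^\star(\boldsymbol x)=\mathbb E(\delta_k(\boldsymbol Y)\mid\boldsymbol X=\boldsymbol x)$.

Fix $L>0$ and $D\ge1$. We consider three classes of distributions.

- $\mathcal P_2$ contains all distributions for which every $f_k^\star$ is $L$-Lipschitz in the Euclidean norm. This is the assumption of [16].
- $\mathcal P_4\subset\mathcal P_2$ requires the coordinates of $\boldsymbol X$ to be independent.
- $\mathcal P_\infty\subset\mathcal P_2$ requires $\boldsymbol X$ to have a density bounded by $D$.

## 3 Methods

### 3.1 Voting forests

A split selects feature $j$ with probability $p_{nj}$, independently of everything else, and halves a cell along that feature. The two sources of the model in [16] select the cells differently, and we treat both versions.

- A *complete tree* [2] splits every leaf in each of $d\ge1$ rounds, so that $S=2^d-1$.
- A *random-leaf tree* [3] splits a uniformly chosen leaf in each of $S\ge1$ rounds.

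Grow $B$ independent trees, and let $A_b(\boldsymbol x)$ be the leaf of tree $b$ that contains $\boldsymbol x$. The tree classifiers and the voting classifier are
$$
\widehat f_{kb}(\boldsymbol x)=\operatorname{Sign}\Big(\sum_{i:\boldsymbol X^i\in A_b(\boldsymbol x)}\delta_k(\boldsymbol Y^i)\Big),\qquad \widehat f_k^{(B)}=\frac1B\sum_{b=1}^B\widehat f_{kb}.
$$
For $\gamma\in\{2,4,\infty\}$, the worst-case excess risk is
$$
R_\gamma=\sup_{P\in\mathcal P_\gamma}\big\{\mathbb E\operatorname{Err}(\widehat{\boldsymbol f}^{(B)})-\operatorname{Err}(\boldsymbol f^\star)\big\}.
$$
When $p$ or $q$ grows, the distribution necessarily changes with $n$. Thus $R_\gamma\to0$ means consistency along every sequence of distributions in the class. We call $R_\gamma/p\to0$ *per-label consistency*. The two notions agree for bounded $p$.

### 3.2 The shape of a leaf

Let $K_j$ count the splits along feature $j$ on the path to $\boldsymbol x$. The leaf has side lengths $2^{-K_j}$ and depth $N=\sum_jK_j$. Round $i$ splits the leaf containing $\boldsymbol x$ with probability $\alpha_i$, where $\alpha_i=1$ for complete trees and $\alpha_i=1/i$ for random-leaf trees. Define
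$$
\lambda=\mathbb EN=\sum_i\alpha_i,\qquad v=\mathbb E\min\{1,(2^N/n)^{1/2}\}.
$$
The mean depth $\lambda$ equals $\log_2(S+1)$ or $\sum_{i\le S}1/i$. In both cases $\lambda\ge\log S$, where $\log$ is the natural logarithm.

**Lemma 1.** *The law of $\boldsymbol K=(K_1,\dots,K_q)$ does not depend on $\boldsymbol x$, and each $K_j$ is a sum of independent Bernoulli variables with means $\alpha_ip_{nj}$. Moreover, $v\le\{(S+1)/n\}^{1/2}$. For $u>0$, $r\ge1$ and $G\subset\{1,\dots,q\}$,*
$$
\mathbb E2^{-uK_j}=\prod_i\{1-(1-2^{-u})\alpha_ip_{nj}\}\le\exp\{-(1-2^{-u})\lambda p_{nj}\}, \tag{2}
$$
$$
\mathbb P(K_j\ge r\text{ for all }j\in G)\le\exp\Big\{-\sum_{j\in G}\mathbb P(K_j<r)\Big\}. \tag{3}
$$

Moment formulas of the form (2) also underlie [2, 10].

## 4 Learning theory

### 4.1 The order of the excess risk

For $\gamma\in\{2,4\}$ and integers $s\ge0$ and $m\ge1$, define
$$
\Phi_s=\sum_{j=1}^q\mathbb E\,2^{-\gamma(K_j-s)_+},\qquad \Delta_{\gamma,m}=\max_{s\ge0}\,2^{-s}\min(1,\Phi_s)^m .
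$$
These quantities involve only the marginal laws of the $K_j$, which are binomial for complete trees.

**Theorem 1** (Dimension-free risk bounds). *Let $\gamma\in\{2,4\}$ and $m=\lceil B/2\rceil$. There are constants $c,C>0$, depending only on $L$ and $B$, such that for both kinds of trees and all $n,p,q,S,(p_{nj})$,*
$$
c\,\Delta_{\gamma,m}-Cv\le R_\gamma/p\le C(\Delta_{\gamma,m}+v). \tag{4}
$$
*For complete trees,*
$$
c\,p\big\{\Delta_{\gamma,m}+\min(1,\sqrt{S/n})\big\}\le R_\gamma\le C\,p\big\{\Delta_{\gamma,m}+\min(1,\sqrt{S/n})\big\}. \tag{5}
$$
*Also, for both kinds of trees and every $B$, $R_\gamma\le C_L\,p(\Delta_{\gamma,1}+v)$, where $C_L$ depends only on $L$.*

A forest with a fixed number of complete trees is therefore consistent if and only if $p\Delta_{\gamma,m}\to0$ and $p^2S/n\to0$. For random-leaf trees, (4) shows that $p\Delta_{\gamma,m}\to0$ is necessary and sufficient once $pv\to0$. We do not claim that $v$ is the exact order of their estimation error.

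**Corollary 1.** *Let $\gamma\in\{2,4\}$ and let $B$ be fixed. Then $R_\gamma\to0$ if, for some $u\in[1/m,\gamma]$,*
$$
\frac{p^2S}{n}\to0\qquad\text{and}\qquad p^u\sum_{j=1}^q\exp\{-(1-2^{-u})\lambda p_{nj}\}\to0. \tag{6}
$$
*If $u\ge1$, then $B$ may depend on $n$ arbitrarily.*

For bounded $q$, condition (1) implies (6) with $u=1$. Corollary 1 thus contains Theorem 2 of [16] in that case, and lowers $p^3$ to the optimal power $p^2$. For growing $q$, the sum over $j$ is essential, as we show next.

### 4.2 Recovery of the Bayes performance in growing dimension

**Theorem 2** (Exact conditions for per-label consistency). *Let $p,q,S,B$ and $(p_{nj})$ depend on $n$ arbitrarily. If $v\to0$, then for both kinds of trees,*
$$
\begin{aligned}
R_2/p\to0&\iff\textstyle\sum_{j=1}^q\exp(-\tfrac34\lambda p_{nj})\to0,\\
R_4/p\to0&\iff\textstyle\sum_{j=1}^q\exp(-\tfrac{15}{16}\lambda p_{nj})\to0,\\
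R_\infty/p\to0&\iff\lambda\min_jp_{nj}\to\infty .
\end{aligned}
$$
*If $B$ is bounded, then $v\to0$ is itself necessary in each case. For complete trees, it is necessary for $R_2/p\to0$ whatever $B$ is.*

With $p_{nj}=1/q$, the three conditions read
$$
\frac\lambda q-\frac43\log q\to\infty,\qquad\frac\lambda q-\frac{16}{15}\log q\to\infty,\qquad\frac\lambda q\to\infty .
$$
None of them involves $B$, so additional trees cannot make up for insufficient depth. For bounded $p$, the last condition in (1) is exactly the right one under a bounded density. Without that assumption the depth must be larger by a factor of order $\log q$. The critical depth for dependent features is $5/4$ times that for independent ones.

**Corollary 2** (Critical dimension). *For complete trees, some choice of $S$, $B$ and $(p_{nj})$ gives $R_2/p\to0$ if and only if*
$$
\frac{\log_2n}{q}-\frac43\log q\to\infty .
$$
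*The same holds for $R_4$, with $B$ restricted to be bounded and $16/15$ in place of $4/3$.*

The critical dimensions are thus asymptotic to $\log n/\log\log n$ times $3/(4\log2)\approx1.08$ and $15/(16\log2)\approx1.35$, respectively.

### 4.3 Many labels and many features

The next theorem concerns the total loss over all $p$ labels.

**Theorem 3** (Critical depth). *Let $\gamma\in\{2,4\}$, let $B$ be fixed, and put $m=\lceil B/2\rceil$. Suppose that $p_{nj}=1/q$, $q\to\infty$ and $pv\to0$. Define*
$$
\lambda^\star=q\min_{1/m\le u\le\gamma}\frac{\log q+u\log p}{1-2^{-u}} .
$$
*If $(\lambda-\lambda^\star)/q\to\infty$, then $R_\gamma\to0$. If $\limsup\lambda/\lambda^\star<1$, then $\liminf R_\gamma>0$.*

There is no restriction here on the relative sizes of $p$ and $q$. Like Theorem 2 of [16], all our results concern partitions drawn independently of the data.

## 5 Examples

**(A) Condition (1) is not sufficient in growing dimension.** Fix $p$ and take
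$$
p_{nj}=1/q,\qquad S+1=2^{\lfloor(\log_2n)/2\rfloor},\qquad q=\lfloor\log n/\sqrt{\log\log n}\rfloor.
$$
Then (1) holds, $q=o(\log n)$ and $v\to0$. However, $\lambda/q=O(\sqrt{\log\log n})$, so $qe^{-\lambda/q}\to\infty$. By Theorem 2, the forest is inconsistent for every choice of $B$, even with independent features. The range $q=o(\log n/\log p)$ stated in [16] therefore needs correction. The hard distributions can be taken to have positive densities on the whole cube; see the remark after Lemma 8.

**(B) The cost of selecting features at random.** Consider a single complete tree that selects the features cyclically. Its leaves have diameter at most $2\sqrt q\,2^{-d/q}$. By Lemma 3 below, its per-label excess risk is at most $C_L\sqrt q\,2^{-d/q}+(2^d/n)^{1/2}$. For any $\varepsilon>0$, it can therefore handle $q\le(2-\varepsilon)\log n/\log\log n$. By Corollary 2, no forest of randomized complete trees covers this range.

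## Appendix: Technical proofs

**Proof of Lemma 1.** In round $i$, the leaf containing $\boldsymbol x$ is split along feature $j$ with probability $\alpha_ip_{nj}$, whatever happened earlier. Hence the $K_j$ are bin counts of independently thrown balls, with one extra bin for the rounds that miss the leaf. This gives the law of $\boldsymbol K$ and (2). Also, $\mathbb E2^N=\prod_i(1+\alpha_i)=S+1$, and Jensen's inequality bounds $v$.

Bin counts of independent, not necessarily identically distributed, balls are negatively associated [8]. In particular, the left side of (3) is at most $\prod_{j\in G}\mathbb P(K_j\ge r)$, which gives (3). ∎

### A.1 Reduction to one label

Let $Z\in[-1,1]$ be a response, let $\mu$ be the law of $\boldsymbol X$, and suppose that $f(\boldsymbol x)=\mathbb E(Z\mid\boldsymbol X=\boldsymbol x)$ is $L$-Lipschitz. A prediction $g\in\{-1,1\}$ has loss $(|Z|-gZ)/2$. Hence the forest trained on $Z$ has excess risk
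$$
e_B=\mathbb E\,|f(\boldsymbol X)|\,\mathbb I\{\operatorname{Sign}\widehat f^{(B)}(\boldsymbol X)\ne\operatorname{Sign}f(\boldsymbol X)\}.
$$
Taking $Z=\delta_k(\boldsymbol Y)$ shows that a uniform upper bound on $e_B$ is an upper bound on $R_\gamma/p$.

Conversely, call $(\mu,f)$ *admissible* if $f$ is $L$-Lipschitz and $|f|\le1$. It suffices to check this on the support of $\mu$, by Lipschitz extension and truncation. Draw $Z\in\{-1,1\}$ with conditional mean $f$, and set $Y_1=\dots=Y_p=Z$. Then $\delta_k(\boldsymbol Y)=Z$ for every $k$. Hence $R_\gamma/p\ge e_B$ whenever $\mu$ is allowed in $\mathcal P_\gamma$.

For $\kappa\in\{0,1,\dots\}^q$, let $\mathcal G_\kappa$ be the grid of dyadic boxes with sides $2^{-\kappa_j}$. Intervals are closed on the left, and the point $1$ belongs to the last one. The leaf of tree $b$ containing $\boldsymbol X$ is a cell of $\mathcal G_{\boldsymbol K^b}$. By Lemma 1, the shapes $\boldsymbol K^1,\dots,\boldsymbol K^B$ are independent copies of $\boldsymbol K$, independent of $\boldsymbol X$ and of the data.

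For $A\in\mathcal G_\kappa$, put $I_A=\int_Af\,d\mu$ and $\widehat I_A=n^{-1}\sum_iZ^i\,\mathbb I(\boldsymbol X^i\in A)$. The rule that predicts $\operatorname{Sign}\widehat I_A$ on each $A$ has excess risk
$$
e(\kappa)=\sum_A\min\Big(\int_Af_+\,d\mu,\int_Af_-\,d\mu\Big)+\mathbb E\sum_A|I_A|\,\mathbb I(\operatorname{Sign}\widehat I_A\ne\operatorname{Sign}I_A). \tag{7}
$$
If the signs differ, then $|I_A|\le|\widehat I_A-I_A|$. Also, $\mathbb E|\widehat I_A-I_A|\le\{\mu(A)/n\}^{1/2}$ and $\sum_A|I_A|\le1$. The Cauchy–Schwarz inequality therefore gives
$$
\mathbb E\sum_A|I_A|\,\mathbb I(\operatorname{Sign}\widehat I_A\ne\operatorname{Sign}I_A)\le V(\kappa):=\min\{1,(2^{\sum_j\kappa_j}/n)^{1/2}\}. \tag{8}
$$
Note that $\mathbb EV(\boldsymbol K)=v$. When the forest errs, at least $m\ge B/2$ trees err. As in [3], Markov's inequality gives
$$
e_B\le2e_1=2\,\mathbb E\,e(\boldsymbol K). \tag{9}
$$

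### A.2 Upper bounds

In this subsection, either $\gamma=2$, or $\gamma=4$ and $\mu$ is a product measure. Write $\sigma=\sigma(\kappa)=(\sum_j2^{-\gamma\kappa_j})^{1/\gamma}$. Let $\boldsymbol X'$ be a conditionally independent copy of $\boldsymbol X$ given its cell in $\mathcal G_\kappa$.

**Lemma 2.** *Let $U\subset U'$ be Borel sets such that $\|\boldsymbol x-\boldsymbol y\|_2\ge t>0$ whenever $\boldsymbol x\in U$ and $\boldsymbol y\notin U'$. Then*
$$
\mathbb P(\boldsymbol X\in U,\ \boldsymbol X'\notin U')\le\min\{1,(\sigma/t)^\gamma\}\,\mu(U').
$$

**Proof.** The bound $\mu(U')$ is trivial. For $\gamma=2$, $\sigma$ is the diameter of a cell, so the event is impossible if $\sigma<t$.

For $\gamma=4$, condition on a cell $A$ of positive mass that meets $U$. The coordinates remain independent. On $A$, define
$$
d_\kappa(\boldsymbol x,\boldsymbol y)=\sum_j2^{-\kappa_j}|x_j-y_j|\ge\|\boldsymbol x-\boldsymbol y\|_2^2,\qquad g(\boldsymbol x)=\{1-d_\kappa(\boldsymbol x,U\cap A)/t^2\}_+ .
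$$
Then $g=1$ on $U\cap A$ and $g=0$ on $A\setminus U'$. Changing coordinate $j$ within $A$ changes $g$ by at most $4^{-\kappa_j}/t^2$. Let $\boldsymbol X^{(j)}$ be $\boldsymbol X$ with coordinate $j$ resampled within $A$. The Efron–Stein inequality [5, Theorem 3.1] gives, conditionally on $A$,
$$
\begin{aligned}
\mathbb P(\boldsymbol X\in U,\boldsymbol X'\notin U')&\le\mathbb E\{g(\boldsymbol X)-g(\boldsymbol X')\}_+^2=\operatorname{Var}g(\boldsymbol X)\\
&\le\sum_j\mathbb E\{g(\boldsymbol X)-g(\boldsymbol X^{(j)})\}_+^2\le\frac{\sigma^4}{t^4}\,\mathbb P(\boldsymbol X\in U').
\end{aligned}
$$
The last step uses that the positive parts vanish when $g(\boldsymbol X)=0$. Now average over the cells. ∎

**Lemma 3.** *Let $\nu_s=\mu(2^{-s-2}<|f|\le2^{-s+1})$, so that $\sum_{s\ge0}\nu_s\le3$. Then*
$$
e(\kappa)\le C_L\sum_{s\ge0}\nu_s2^{-s}\min\{1,(2^s\sigma)^\gamma\}+V(\kappa)\le3C_L\sigma+V(\kappa).
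$$

**Proof.** In each cell, one of $\{f\le0\}$ and $\{f\ge0\}$ has conditional probability at least $1/2$. Hence the first sum in (7) is at most
$$
2\,\mathbb E\,|f(\boldsymbol X)|\,\mathbb I\{f(\boldsymbol X)f(\boldsymbol X')\le0\}.
$$
For each sign and each $s\ge0$, apply Lemma 2 with
$$
U=\{2^{-s-1}<\pm f\le2^{-s}\},\qquad U'=\{2^{-s-2}<\pm f\le2^{-s+1}\},\qquad t=2^{-s-2}/L.
$$
Summing and adding (8) proves the first inequality. The second follows from $\min(1,y^\gamma)\le y$. ∎

### A.3 Lower bounds

Let $\bar f_\kappa(\boldsymbol x)$ denote the $\mu$-average of $f$ over the cell of $\mathcal G_\kappa$ containing $\boldsymbol x$.

**Lemma 4.** *Suppose that $f\le-a<0$ on a set $U$ of positive mass, and put $\theta=\mathbb P(\bar f_{\boldsymbol K}(\boldsymbol X)\ge a\mid\boldsymbol X\in U)$. Then for every $B$, with $m=\lceil B/2\rceil$,*
$$
e_B\ge a\mu(U)\theta^m-mv\qquad\text{and}\qquad e_B\ge a\mu(U)(2\theta-1)-2v .
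$$

**Proof.** Let $G_b=\{\bar f_{\boldsymbol K^b}(\boldsymbol X)\ge a\}$. By (8), the probability that $G_b$ occurs and tree $b$ votes $-1$ is at most $v/a$.

Given $\boldsymbol X$, the events $G_b$ are independent and equally likely. Jensen's inequality gives $\mathbb P(G_1\cap\dots\cap G_m\mid\boldsymbol X\in U)\ge\theta^m$. If the first $m$ trees vote $+1$, so does the forest, and on $U$ this costs at least $a$. This proves the first bound.

For the second, let $F$ be the fraction of trees voting $+1$. Then $\mathbb E\{F\,\mathbb I(\boldsymbol X\in U)\}\ge\mu(U)\theta-v/a$, and $\mathbb I(F\ge1/2)\ge2F-1$. ∎

The next lemma is Le Cam's two-point argument.

**Lemma 5.** *Fix $\mu$. Suppose that, on an event of probability at least $\theta$, the prediction at $\boldsymbol X$ depends on the data only through the observations in a set of $\mu$-mass at most $w$. Suppose that both the event and the set are determined by $\boldsymbol X$ and the partitions. Then some constant $f$ gives $e_B\ge\theta\min\{1,(nw)^{-1/2}\}/16$.*

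**Proof.** Compare $f\equiv a$ with $f\equiv-a$, where $a=\min\{1,(nw)^{-1/2}\}/4$. Condition on $\boldsymbol X$ and the partitions. On the event, the Kullback–Leibler divergence between the two laws of the relevant observations is at most
$$
nw\,a\log\frac{1+a}{1-a}\le3nwa^2\le\frac3{16}.
$$
By Pinsker's inequality, the two conditional error probabilities sum to at least $1/2$. So one of the two choices has $e_B\ge a\theta/4$. ∎

We now build the hard distributions. Let $\mathcal L$ be a finite set of positive integers of the same parity, called levels, and put
$$
\Omega_{\mathcal L}=\Big\{\boldsymbol x:\ x_j=\sum_{r\in\mathcal L}\xi_{jr}2^{-r},\ \xi_{jr}\in\{0,1\}\Big\}.
$$
If $x_j$ and $y_j$ first differ at level $r_0$, then $|x_j-y_j|\ge\frac23\,2^{-r_0}$, while $\sum_{r\in\mathcal L,\,r\ge r_0}4^{-r}\le\frac{16}{15}4^{-r_0}$. Therefore
$$
\|\boldsymbol x-\boldsymbol y\|_2^2\ge\frac13\sum_{r\in\mathcal L}4^{-r}\,\#\{j:\xi_{jr}(\boldsymbol x)\ne\xi_{jr}(\boldsymbol y)\},\qquad\boldsymbol x,\boldsymbol y\in\Omega_{\mathcal L}. \tag{10}
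$$
Call the digit $\xi_{jr}$ *visible* if $\kappa_j\ge r$, and *hidden* otherwise. Two points of $\Omega_{\mathcal L}$ share a cell of $\mathcal G_\kappa$ exactly when their visible digits agree.

The expected number of hidden digits at level $r$ is $h_r=\sum_j\mathbb P(K_j<r)$, which is nondecreasing in $r$. Summing a geometric series gives
$$
\Phi_s=(2^\gamma-1)\sum_{i\ge1}2^{-\gamma i}h_{s+i}. \tag{11}
$$
The weights in (11) sum to one.

**Lemma 6.** *For each $r\ge1$, there is an admissible pair, with $\mu$ a product measure, to which Lemma 4 applies with $a=\min(1,L)2^{-r-2}$, $\mu(U)=1/2$ and $\theta\ge1-e^{-h_r}$.*

**Proof.** Let $\mu$ be uniform on $\Omega_{\{r\}}$, and put $\chi=(-1)^{\sum_j\xi_{jr}}$. Take $f=a(1+2\chi)$ and $U=\{\chi=-1\}$. Distinct points are at least $2^{-r}$ apart, so the pair is admissible. If some digit is hidden, then $\bar f_\kappa=a$. Now apply (3). ∎

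The next lemma is a standard consequence of the Gilbert–Varshamov argument [13].

**Lemma 7.** *For each $M\ge1$, there are a subspace $\mathcal C\subset\mathbb F_2^M$ and a coset $\mathcal C'$ of it at Hamming distance greater than $M/10$ from $\mathcal C$, with the following property. Under the uniform law on either set, any $M/10$ or fewer coordinates are independent fair bits.*

**Proof.** A Hamming ball of radius $M/10$ has $\beta\le2^{0.47M}$ points, because the binary entropy of $0.1$ is below $0.47$. Let $\mathcal D$ be a maximal subspace with no nonzero word of weight at most $M/10$. By maximality, the balls centered in $\mathcal D$ cover $\mathbb F_2^M$. Hence $\mathcal C=\mathcal D^\perp$ has at most $\beta$ points.

Since $\beta^2<2^M$, some $z$ is at distance greater than $M/10$ from $\mathcal C$. Take $\mathcal C'=z+\mathcal C$. The projection of $\mathcal C$ on any $M/10$ or fewer coordinates is onto, since otherwise a nonzero word of $\mathcal D$ would be supported on them. This gives the last property. ∎

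The following lemma is the key step.

**Lemma 8.** *Let $\gamma\in\{2,4\}$. If $\Phi_s\ge0.9$, then $R_\gamma/p\ge c_L2^{-s}-2v$ for every $B$, where $c_L>0$ depends only on $L$.*

**Proof.** If $h_{s+10}\ge0.8$, use Lemma 6 with $r=s+10$ and the second bound of Lemma 4, noting that $1-e^{-0.8}>0.55$. Assume from now on that $h_{s+10}<0.8$.

*Step 1: levels.* In (11), the terms with $i\le10$ contribute less than $0.8$. The terms with $i>10$ and $h_{s+i}<2^i$ contribute at most
$$
(2^\gamma-1)\sum_{i>10}2^{-(\gamma-1)i}\le3\cdot2^{-10}.
$$
The remaining terms thus contribute more than $0.09$, and finitely many of them, with indices of the same parity, contribute at least $0.045$. Since $2^\gamma-1\le15$, we obtain a finite set $\mathcal L$ of levels $r>s+10$, all of the same parity, with
$$
h_r\ge2^{r-s}\quad(r\in\mathcal L),\qquad\sum_{r\in\mathcal L}2^{-\gamma r}h_r\ge0.003\cdot2^{-\gamma s}.
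$$
Put $M_r=\lfloor h_r/21\rfloor$. For $r\in\mathcal L$ we have $M_r\ge h_r/42\ge r-s$, and so
$$
\tau:=\Big(\sum_{r\in\mathcal L}2^{-\gamma r}M_r\Big)^{1/\gamma}\ge2^{-s}/120. \tag{12}
$$

*Step 2: blocks.* For each $r\in\mathcal L$, greedily choose $M_r$ disjoint sets of features, called blocks, such that each block $G$ satisfies
$$
20\le\sum_{j\in G}\mathbb P(K_j<r)<21.
$$
This is possible because each summand is at most one and $h_r\ge21M_r$. The *parity* of the block is $\sum_{j\in G}\xi_{jr}$ modulo 2. The block is *exposed* if all its digits $\xi_{jr}$, $j\in G$, are visible. By (3), any $i$ specified blocks of one level are all exposed by $\boldsymbol K$ with probability at most $e^{-20i}$.

*Step 3: general features, $\gamma=2$.* Take $\mathcal C_r$ and $\mathcal C_r'$ of length $M_r$ from Lemma 7. Let $\Omega_+$ consist of the points of $\Omega_{\mathcal L}$ whose vector of block parities at level $r$ lies in $\mathcal C_r$ for every $r\in\mathcal L$. Define $\Omega_-$ in the same way from the $\mathcal C_r'$.

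A point of $\Omega_+$ and a point of $\Omega_-$ differ in more than $M_r/10$ digits at each level $r$. By (10), they are at least $\tau/\sqrt{30}$ apart. Let $\mu_\pm$ be uniform on $\Omega_\pm$, and put
$$
\mu=\frac{\mu_++\mu_-}2,\qquad f=3a\text{ on }\Omega_+,\qquad f=-a\text{ on }\Omega_-,\qquad a=\frac14\min\Big(1,\frac{L\tau}{\sqrt{30}}\Big).
$$
This pair is admissible.

Suppose that $\kappa$ exposes at most $M_r/10$ blocks at each level $r$. We claim that the visible digits are then independent fair bits under both $\mu_+$ and $\mu_-$. Under either law, different levels are independent, and the digits outside the blocks are independent fair bits. Given the parities, the blocks are independent, and each is uniform subject to its parity. The visible digits of an unexposed block are therefore uniform whatever its parity. The parities of the exposed blocks are independent fair bits by Lemma 7. This proves the claim.

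For such $\kappa$, every cell has the same mass under $\mu_+$ and $\mu_-$, so $\bar f_\kappa=a$. By Step 2 and a union bound over sets of blocks, $\boldsymbol K$ fails to have this property with probability at most
$$
\sum_{r\in\mathcal L}2^{M_r}e^{-2M_r}\le\sum_{r\in\mathcal L}e^{-M_r}\le\sum_{i>10}e^{-i}<0.01 .
$$
Lemma 4 applies with $U=\Omega_-$, $\mu(U)=1/2$ and $\theta\ge0.99$. Together with (12), this gives the result.

*Step 4: independent features, $\gamma=4$.* Let $\mu$ be uniform on $\Omega_{\mathcal L}$, which is a product measure. Write the block parities as signs $\chi_{ri}\in\{-1,1\}$. They are independent and symmetric. Define
$$
T=\sum_{r\in\mathcal L}4^{-r}\sum_{i=1}^{M_r}\chi_{ri},\qquad\phi=\max\{-1,\min(1,2T/\tau^2)\}.
$$
By (10), $|T(\boldsymbol x)-T(\boldsymbol y)|\le6\|\boldsymbol x-\boldsymbol y\|_2^2$. Hence
$$
|\phi(\boldsymbol x)-\phi(\boldsymbol y)|\le\min\{2,\,12\|\boldsymbol x-\boldsymbol y\|_2^2/\tau^2\}\le5\|\boldsymbol x-\boldsymbol y\|_2/\tau .
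$$
So $f=a(2+3\phi)$, with $a=\min(1,L\tau)/15$, is admissible. It equals $-a$ on $U=\{T\le-\tau^2/2\}$. We have $\mathbb ET^2=\tau^4$ and $\mathbb ET^4\le3\tau^8$. The Paley–Zygmund inequality and symmetry give $\mu(U)\ge3/32$.

Since $\mathbb E\phi=0$, we can expand $\phi=\sum_{J\ne\emptyset}c_J\chi_J$. Here $J$ ranges over sets of blocks, $\chi_J$ is the product of their signs, and $\sum_Jc_J^2\le1$. Conditioning on the visible digits preserves $\chi_J$ if every block in $J$ is exposed, and gives zero otherwise. By orthogonality and Step 2,
$$
\mathbb E\,\bar\phi_{\boldsymbol K}(\boldsymbol X)^2=\sum_{J\ne\emptyset}c_J^2\,\mathbb P(\text{all blocks in }J\text{ are exposed})\le e^{-20}.
$$
Now $\bar f_{\boldsymbol K}<a$ requires $\bar\phi_{\boldsymbol K}<-1/3$. Thus $1-\theta\le9e^{-20}/\mu(U)<0.01$. Lemma 4 and (12) complete the proof. ∎

*Remark.* These measures are discrete only for convenience. Spread each atom uniformly over a small cube inside its cell of $\mathcal G_{(S,\dots,S)}$. Then replace each coordinate, independently and with small probability, by a uniform variable. The new measure has a positive density on $[0,1]^q$, and product measures remain product measures. For fixed $n,q,S$ and a fixed Lipschitz $f$, the change in $e_B$ can be made arbitrarily small.

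### A.4 Proofs of the main results

**Proof of Theorem 1.** *Upper bounds.* Let $\sigma_{(m)}$ be the $m$th largest of $\sigma(\boldsymbol K^1),\dots,\sigma(\boldsymbol K^B)$. If the forest errs, then at least $m$ trees err, and one of them has $\sigma(\boldsymbol K^b)\le\sigma_{(m)}$. Conditioning on the shapes and applying Lemma 3 gives
$$
e_B\le\sum_b\mathbb E\big[e(\boldsymbol K^b)\,\mathbb I\{\sigma(\boldsymbol K^b)\le\sigma_{(m)}\}\big]\le C_LB\sum_{s\ge0}\nu_s2^{-s}\,\mathbb E\min\{1,(2^s\sigma_{(m)})^\gamma\}+Bv .
$$
If $\sigma(\boldsymbol K)>2^{-r}$, then $\sum_j2^{-\gamma(K_j-r)_+}\ge1$. By Markov's inequality, this has probability at most $\min(1,\Phi_r)$. A union bound over sets of $m$ trees gives
$$
\mathbb P(\sigma_{(m)}>2^{-r})\le2^B\min(1,\Phi_r)^m\le2^{B+r}\Delta_{\gamma,m}.
$$
Since $\gamma\ge2$,
$$
\mathbb E\min\{1,(2^s\sigma_{(m)})^\gamma\}\le\sum_{i\ge0}2^{-\gamma i}\,\mathbb P(\sigma_{(m)}>2^{-s-i-1})\le2^{B+2+s}\Delta_{\gamma,m}.
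$$
As $\sum_s\nu_s\le3$, the upper bound in (4) follows. The case $B=1$ and (9) give the bound that is uniform in $B$.

*Lower bounds.* Since $\Phi_s\to q$ as $s\to\infty$, there is a least $s^*\ge0$ with $\Phi_{s^*}\ge0.9$. Put
$$
H=\max\Big\{2^{-s^*},\ \max_{r\ge1}2^{-r}\min(1,h_r)^m\Big\}.
$$
Lemma 8, Lemma 6, the first bound of Lemma 4 and the inequality $1-e^{-h}\ge\min(1,h)/2$ give $R_\gamma/p\ge cH-Cv$. To prove (4), it remains to show that $\Delta_{\gamma,m}\le5^mH$.

The terms of $\Delta_{\gamma,m}$ with $s\ge s^*$ are at most $H$. For $s<s^*$, put $l=s^*-1-s$. By (11),
$$
\Phi_s=(2^\gamma-1)\sum_{i=1}^l2^{-\gamma i}h_{s+i}+2^{-\gamma l}\Phi_{s^*-1}.
$$
For $1\le i\le l$ we have $h_{s+i}\le\Phi_{s+i-1}<1$. Hence $h_{s+i}\le(2^{s+i}H)^{1/m}\le2^i(2^sH)^{1/m}$. Similarly, the last term is at most $2^{-l/m}\le2(2^sH)^{1/m}$. Since $(2^\gamma-1)\sum_{i\ge1}2^{-(\gamma-1)i}\le3$, we get $\Phi_s\le5(2^sH)^{1/m}$, as required.

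For complete trees, $v=\min\{1,(2^d/n)^{1/2}\}$, which is within a factor $\sqrt2$ of $\min(1,\sqrt{S/n})$. Take $\mu$ uniform on the cube. The union of the $B$ leaves containing $\boldsymbol X$ has mass at most $B2^{-d}$. Lemma 5 gives $R_\gamma/p\ge v/(16\sqrt B)$. A suitable convex combination of this bound and the lower bound in (4) proves (5). ∎

**Proof of Corollary 1.** For $0<u\le\gamma$, we have $\Phi_s\le2^{us}\sum_j\mathbb E2^{-uK_j}$. For $u\ge1/m$, we have $\min(1,y)^m\le y^{1/u}$. Hence
$$
\Delta_{\gamma,m}\le\Big(\sum_j\mathbb E2^{-uK_j}\Big)^{1/u},\qquad1/m\le u\le\gamma. \tag{13}
$$
Now apply Lemma 1 and Theorem 1. If $u\ge1$, use (13) with $m=1$ and the bound that is uniform in $B$. ∎

**Proof of Theorem 2.** *The classes $\mathcal P_2$ and $\mathcal P_4$.* Put $\beta=1-2^{-\gamma}$ and $\Sigma=\sum_je^{-\beta\lambda p_{nj}}$. By (13) and (2), $\Delta_{\gamma,1}\le\Sigma^{1/\gamma}$. Sufficiency follows from the last assertion of Theorem 1.

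For necessity, suppose that $v\to0$ and $R_\gamma/p\to0$. We first show that $\Phi_0\to0$. Otherwise $\Phi_0\ge\varepsilon>0$ along a subsequence. Fix an integer $l\ge4$ with $2^{\gamma l}\varepsilon\ge2$. For each $n$ in the subsequence, one of two cases occurs.

- Some $j$ has $\mathbb EK_j\le32l$. Markov's inequality then gives $\Phi_{320l}\ge\mathbb P(K_j\le320l)\ge0.9$.
- Every $j$ has $\mathbb EK_j>32l$. Tilt the law of $K_j$ by $2^{-\gamma K_j}$. Under the tilted law, $K_j$ is again a sum of independent Bernoulli variables, each with at least $2^{-\gamma}\ge1/16$ times its original mean. Its mean is thus at least $2l$, and its variance is at most its mean. By Chebyshev's inequality, $K_j\ge l$ has tilted probability at least $1-2/l\ge1/2$. Hence $\mathbb E2^{-\gamma(K_j-l)_+}\ge2^{\gamma l}\,\mathbb E2^{-\gamma K_j}/2$. Summing over $j$ gives $\Phi_{320l}\ge\Phi_l\ge1$.

In either case, Lemma 8 gives $R_\gamma/p\ge c_L2^{-320l}-2v$, a contradiction.

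So $\Phi_0\to0$. By Jensen's inequality $\Phi_0\ge2^{-\gamma\lambda}$, and hence $\lambda\to\infty$. For $p_{nj}\le\lambda^{-1/2}\le1/2$, formula (2) and the inequality $\log(1-y)\ge-y-y^2$ on $[0,1/2]$ give $\mathbb E2^{-\gamma K_j}\ge e^{-\beta\lambda p_{nj}-1}$. At most $\sqrt\lambda$ indices have $p_{nj}>\lambda^{-1/2}$. Therefore
$$
\Sigma\le e\,\Phi_0+\sqrt\lambda\,e^{-\beta\sqrt\lambda}\to0 .
$$

*The class $\mathcal P_\infty$.* Let $c_A$ be the Lebesgue average of $f$ over $A$. The first sum in (7) is at most $\sum_A\int_A|f-c_A|\,d\mu$. The Poincaré inequality on a box gives
$$
\int_A(f-c_A)^2\,d\boldsymbol x\le\sum_j4^{-\kappa_j}\int_A(\partial_jf)^2\,d\boldsymbol x .
$$
Also, $\sum_j(\partial_jf)^2\le L^2$ almost everywhere. By the Cauchy–Schwarz inequality, (8), (9) and (2),
$$
e_B\le2L\big(D\max_j\mathbb E4^{-K_j}\big)^{1/2}+2v\le2L\sqrt D\exp\big(-\tfrac38\lambda\min_jp_{nj}\big)+2v .
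$$
This proves sufficiency.

Conversely, suppose that $\lambda p_{nj}\le r/10$ along a subsequence, for a fixed integer $r\ge1$ and some $j=j(n)$. Take $\mu$ uniform on the cube and
$$
f(\boldsymbol x)=a\{1+4\cos(2^{r+1}\pi x_j)\},\qquad a=\min(1,L)2^{-r}/26 .
$$
This pair is admissible, and $f\le-a$ on a set of mass $1/3$. We have $\bar f_{\boldsymbol K}=a$ whenever $K_j\le r$, which has probability at least $0.9$. By Lemma 4, $R_\infty/p$ does not tend to zero.

*Necessity of $v\to0$.* Suppose that $v\ge2\varepsilon>0$ along a subsequence. Then $2^{-N}\le1/(\varepsilon^2n)$ with probability at least $\varepsilon$. For bounded $B$, apply Lemma 5 with uniform $\mu$, $\theta=\varepsilon^B$ and $w=B/(\varepsilon^2n)$. The uniform law is allowed in all three classes.

For complete trees and arbitrary $B$, let $\mu$ be uniform on $J=\lceil2^d/8\rceil$ points drawn independently and uniformly from the cube. A given tree places another of these points in the leaf of $\boldsymbol X$ with probability at most $(J-1)2^{-d}\le1/8$. By Markov's inequality, a strict majority of the trees isolate $\boldsymbol X$ with probability at least $3/4$. Fix $J$ distinct points for which this probability is at least $3/4$.

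On that event, the forest predicts the sign of the sum of the responses observed at $\boldsymbol X$. Lemma 5 applies with $\theta=3/4$ and $w=1/J\le8\cdot2^{-d}$. It bounds $R_2/p$ below by a universal multiple of $v$. ∎

**Proof of Corollary 2.** Let $\beta=1-2^{-\gamma}$ and $\omega=(\log_2n)/q-\beta^{-1}\log q$. By Theorem 2, per-label consistency forces $d\le\log_2n$ eventually, and by convexity it forces
$$
qe^{-\beta d/q}\le\sum_je^{-\beta dp_{nj}}\to0 .
$$
Hence $\omega\to\infty$. Conversely, if $\omega\to\infty$, take $p_{nj}=1/q$ and $d=\lfloor\log_2n-\sqrt\omega\rfloor$. Then $v\to0$, and $d/q-\beta^{-1}\log q\ge\omega-\sqrt\omega-1\to\infty$. Theorem 2 applies. ∎

**Proof of Theorem 3.** At the value of $u$ that defines $\lambda^\star$, (13) and (2) give
$$
(p\Delta_{\gamma,m})^u\le\exp\{-(1-2^{-u})(\lambda-\lambda^\star)/q\}.
$$
Since $u\in[1/m,\gamma]$, the first assertion follows from (4).

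For the second, by (4) it suffices to show that $p\Delta_{\gamma,m}\ge1$ eventually. Put $\rho=\lambda/q$ and $\rho^\star=\lambda^\star/q$, so that $\rho^\star\ge\log q\to\infty$. Now let $u$ minimize
$$
g(u)=u^{-1}\log_2(q\,\mathbb E2^{-uK_1})
$$
over $[1/m,\gamma]$, and put $s_0=-g(u)$. If $s_0\le0$, then $g(\gamma)\ge0$, so $\Phi_0\ge1$ and $\Delta_{\gamma,m}=1$. Assume that $s_0>0$.

Tilt the law of $K_1$ by $2^{-uK_1}$, and write $\widetilde{\mathbb E}$ for the tilted expectation. The tilted mean $\tilde\rho$ and the tilted variance are both at most $\rho$. So $|K_1-\tilde\rho|\le z:=\sqrt{2\rho}$ has tilted probability at least $1/2$. Differentiation gives $g'(u)=(s_0-\tilde\rho)/u$. Thus $\tilde\rho>s_0$ forces $u=\gamma$, and $\tilde\rho<s_0$ forces $u=1/m$.

Put $s=\min(s_0,\tilde\rho)$. On the event $|K_1-\tilde\rho|\le z$,
$$
u(K_1-s)-\gamma(K_1-s)_+\ge-\gamma z .
$$
Indeed, if $s=\tilde\rho$, the left side is at least $-\gamma|K_1-s|$. If $s<\tilde\rho$, then $u=\gamma$ and the left side equals $-\gamma(s-K_1)_+$. Consequently,
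$$
\Phi_{\lceil s\rceil}\ge2^{-us_0}\,\widetilde{\mathbb E}\,2^{uK_1-\gamma(K_1-s)_+}\ge2^{-u(s_0-s)-\gamma z-1}=2^{-(s_0-s)/m-\gamma z-1}.
$$
The last equality holds because $s<s_0$ forces $u=1/m$. It follows that
$$
\Delta_{\gamma,m}\ge2^{-s_0-1-m(\gamma z+1)}. \tag{14}
$$

For $q\ge2$, formula (2) gives $\log\mathbb E2^{-uK_1}\ge-(1-2^{-u})\rho(1+1/q)$. By the definition of $\rho^\star$,
$$
\log(p2^{-s_0})=\frac{u\log p+\log q+\log\mathbb E2^{-uK_1}}u\ge\frac{1-2^{-u}}u\{\rho^\star-\rho(1+1/q)\}.
$$
Since $\limsup\rho/\rho^\star<1$, the right side is eventually at least a fixed positive multiple of $\rho^\star$. As $z=O(\sqrt{\rho^\star})$, (14) yields $p\Delta_{\gamma,m}\ge1$ for large $n$. ∎
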